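# The Price of Uniform Guarantees for Fast Mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng and Indyk showed that $\ell_2^n$ embeds into $\ell_1$ with distortion $1+\varepsilon$ by a linear map whose evaluation time has leading term $O(n\log(n)/\varepsilon)$. This is the cost of $1/\varepsilon$ Fourier transforms of length $n$. A constant number of transforms suffices if only a small finite set of vectors must be preserved. The determinant and entropy methods for lower bounds cannot explain the difference, because they stop at $n\log n$.

We show that the factor $1/\varepsilon$ is necessary for every linear circuit that is as accurate as the Fast Fourier Transform. If a circuit with $T$ wires and arbitrary real coefficients computes such an embedding, and amplifies the variance of rounding errors by $\nu$, then $T\nu=\Omega(n\log^2(n)/\varepsilon)$. The Feng–Indyk mapping attains this bound. The result holds for every target dimension and extends to the uniform approximations of Cherapanamjeri and Nelson. The same method gives tight bounds, in the same model, for restricted isometries and Johnson–Lindenstrauss transforms.

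## 1 Introduction

A Gaussian matrix with $O(n/\varepsilon^2)$ rows embeds $\ell_2^n$ into $\ell_1$ with distortion $1+\varepsilon$ [FLM77, Gor85]. Since the work of Ailon and Chazelle [AC09], much effort has gone into replacing such matrices by products of Hadamard transforms and sparse matrices. For a finite set of vectors that is not too large, $O(n\log n)$ operations suffice [DMS24].

It is harder to handle all vectors at once. Cherapanamjeri and Nelson [CN22] formulated this task as follows. Given a Lipschitz function $f$, find $\mathcal F\in\mathbb R^{m\times n}$ such that
$$\Big|\frac1m\sum_{i=1}^m f((\mathcal Fx)_i)-\mathbb E_{Z\sim N(0,1)}f(\|x\|_2Z)\Big|\le\varepsilon \tag{1}$$
for every $x$ in the unit ball. The choice $f(t)=|t|$ gives an embedding into $\ell_1$, and the cosine gives features for the Gaussian kernel. Feng and Indyk removed the logarithmic factors from the dimension bound of [CN22].

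**Theorem 1.1 ([FI]).** *For every Lipschitz $f$ and $\varepsilon\in(0,1/2)$, there is a random matrix with $m=O(n/\varepsilon^2)$ rows that satisfies (1) on the unit ball with constant probability. It can be applied in time*
$$O\big(\varepsilon^{-1}n\log(n/\varepsilon)+n\,\mathrm{poly}(\varepsilon^{-1}\log\log n)\big).$$

The first term comes from a Hadamard transform of length $\Theta(n/\varepsilon)$. Its purpose is an *uncertainty principle*: no small set of coordinates may hold more than an $\varepsilon$ fraction of the squared norm. All later steps are local, and for fixed $\varepsilon$ they cost $o(n\log n)$. This suggests a question. Could a constant number of transforms do the global mixing, leaving the accuracy to cheap local steps? Or must $1/\varepsilon$ multiply $n\log n$?

Existing techniques do not decide this. Morgenstern's bound [Mor73] is the logarithm of a minor. Ailon's bounds for orthogonal and well-conditioned computation [Ail13, Ail16] use a matrix entropy. For an $m\times n$ matrix with the usual normalization, both quantities are $O(n\log m)$. The recent bound for small Fourier components [SFC26] is also at most of order $n\log n$. Lower bounds on sparsity [NN13] concern a single matrix and do not apply to products.

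**Our results.** We show that $1/\varepsilon$ must multiply $n\log n$ in every numerically stable linear computation. Stability is measured by the *noise gain* $\nu$. This is the mean squared relative error of the output, in units of the squared rounding error of one multiplication. The fast Hadamard transform has $\nu=\log_2n$.

Our main result, Theorem 4.2, says that a circuit with $T$ wires whose matrix satisfies (1) has
$$T\nu=\Omega(n\log^2(n)/\varepsilon).$$
It covers a class of functions $f$ that includes the absolute value and the cosine, and it allows any $m$. It assumes that the rows have at most twice the Gaussian squared length on average. For embeddings into $\ell_1$ we remove this normalization (Corollary 5.1).

| Model | Operations | Reference |
|---|---|---|
| Stable sparse factorization with $\nu=O(\log n)$ | $O(n\log(n)/\varepsilon)$ | [FI], Appendix A |
| Any linear circuit with $\nu=O(\log n)$ | $\Omega(n\log(n)/\varepsilon)$ | This paper |
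| Stable sparse factorization of any length | $\Omega(n\log(n)/\varepsilon)$ | This paper |
| Plane rotations in depth $O(\log n)$ | $\Omega(n\log(n)/\varepsilon)$ | This paper |
| Plane rotations in any depth | $\Omega(n\log(n)/\sqrt\varepsilon)$ | This paper |

Table 1: The cost of guarantee (1) for small fixed $\varepsilon$ and large $n$. The implied constants do not depend on $\varepsilon$. Every product of isometries is a stable factorization.

These are bounds in restricted models. They do not exclude circuits that are faster and proportionally less accurate.

**Applications.** Besides embeddings into $\ell_1$ and kernel features, the method applies to dimension reduction. A stable factorization of an $n\times N$ matrix with the restricted isometry property of order $k$, where $N\ge12n$, has $\Omega(N\log k)$ nonzero entries. Consequently, a stable Johnson–Lindenstrauss transform with failure probability $\exp(-N^{0.01})$ needs $\Omega(N\log N)$ operations, although it may have only $O(N^{0.01})$ outputs. The subsampled Hadamard transform therefore has optimal cost in this model. In this range, the determinant and entropy bounds are smaller than the input length.

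### 1.1 Our techniques

For each node of a circuit, consider the change in the output caused by a unit change at that node. At an output node this *response* is a coordinate vector. At an input node it is a column of $\mathcal F$, which is spread out.

We track the spreading with a nonlinear map $\Omega$ that keeps the heavy coordinates of a vector, with logarithmic weights. It is a truncation of the Kalton–Peck map [KP79], and it is additive up to a bounded error. The errors made at the nodes must sum to roughly $\log n$ times $\mathcal F$. So far, this follows the idea behind Ailon's entropy arguments.

The new point is that, because of the truncation, each error is nearly sparse. Under an uncertainty principle, a sparse vector has correlation at most $\sqrt\varepsilon$ with the range of $\mathcal F$. Only that fraction of each error counts as progress. The Cauchy–Schwarz inequality then gives the factor $1/\varepsilon$ in $T\nu$.

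We also have to show that the uncertainty principle cannot be avoided. Suppose that many orthogonal inputs each put a $\tau$ fraction of their mass on a few outputs. Combine a small random subset of these inputs. Almost every output misses all the heavy entries, so its variance drops by about $\tau$ on average. This moves the average in (1), and forces $\tau=O(\varepsilon)$.

**Future directions.** For plane rotations in unbounded depth, we do not know whether $1/\sqrt\varepsilon$ can be improved. We also do not know whether the tradeoff between $T$ and $\nu$ remains tight when $\nu$ is much larger than $\log n$.

## 2 Preliminaries

**Notations.** We write $\|M\|$ for the operator norm, $\|M\|_F$ for the Frobenius norm, and $\langle M,Y\rangle=\operatorname{tr}(M^\top Y)$. The rows of $M$ indexed by $S$ form the matrix $M_{S:}$. For an integer $k\ge2$, let
$$\|M\|_{(k)}=\max_{|S|\le k}\|M_{S:}\|.$$
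An *isometry* is a matrix with orthonormal columns. The coordinate vectors are $\mathbf e_i$, and $\ln_+r=\max(\ln r,0)$.

**Definition 2.1 (Linear circuit).** *A linear circuit is a directed acyclic graph whose wires $g\xrightarrow{\alpha}h$ carry real coefficients. It has $n$ input nodes with no incoming wires and $m$ output nodes with no outgoing wires. Every node other than an input computes the weighted sum of its incoming values. The size $T$ is the number of wires.*

Node $g$ computes a linear form $\langle a_g,x\rangle$. The forms at the outputs are the rows of the computed matrix $\mathcal F$. The *response* $b_g\in\mathbb R^m$ equals $\mathbf e_i$ at the $i$-th output. For $h$ not an input and $g$ not an output,
$$a_h=\sum_{g'\xrightarrow{\alpha}h}\alpha\,a_{g'},\qquad b_g=\sum_{g\xrightarrow{\alpha}h'}\alpha\,b_{h'}. \tag{2}$$

**Definition 2.2 (Noise gain).** *The noise and the noise gain of a circuit are*
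$$\mathcal N=\sum_{g\xrightarrow{\alpha}h}\alpha^2\|a_g\|_2^2\|b_h\|_2^2,\qquad \nu=\frac{\mathcal N}{\|\mathcal F\|_F^2}.$$

To interpret this, let the input be standard Gaussian. Give the product on each wire, including wires with coefficient $\pm1$, an independent centered relative error of variance $u^2$. To first order in $u$, the error in output $i$ has variance $u^2\sigma_i^2$, where
$$\sigma_i^2=\sum_{g\xrightarrow{\alpha}h}\alpha^2\|a_g\|_2^2\,(b_h)_i^2 .$$
Thus $\mathcal N=\sum_i\sigma_i^2$. Quantities of this kind are standard in the design of digital filters [MR76]. Lower bounds under stability assumptions go back to Miller [Mil75].

**Definition 2.3.** *A factorization $\mathcal F=A_D\cdots A_1$ is viewed as a circuit with one wire for each nonzero entry. It is $R$-stable if the wires of each factor contribute at most $R$ to $\nu$.*

*A rotation circuit pads $x$ with $m-n$ zeros, applies $t$ orthogonal $2\times2$ gates, and outputs all $m$ coordinates. It has depth $D$ if the gates form $D$ rounds of disjoint gates.*

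**Fact 2.4.** *(i) A product of isometries is $1$-stable. (ii) A rotation circuit has $T\le4t$ and $\nu\le\min(2t/n,D)$. (iii) Reversing all wires gives a circuit for $\mathcal F^\top$ in which each wire makes the same contribution to $\nu$.*

*Proof.* In (i) and (ii), all responses are unit vectors, and the forms in any one layer have total squared norm $n$. An isometric factor has unit columns, so it contributes $n$ to $\mathcal N$. A gate acting on nodes $g,g'$ contributes $\|a_g\|_2^2+\|a_{g'}\|_2^2\le2$, and a whole round contributes at most $n$. For (iii), reversal exchanges $a_g$ and $b_g$. ∎

We also use a standard estimate from compressed sensing.

**Fact 2.5.** *For every matrix $Y$ and vector $v$, we have $\|Y^\top v\|_2\le\|Y\|_{(k)}\big(\|v\|_2+\|v\|_1/\sqrt k\big)$.*

*Proof.* Sort the coordinates of $v$ by magnitude and cut them into blocks of size $k$. The first block has norm at most $\|v\|_2$. Each later block has $\ell_2$ norm at most $k^{-1/2}$ times the $\ell_1$ norm of the preceding block. Apply the triangle inequality. ∎

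## 3 Cost of the Uncertainty Principle

An isometry $L$ with $n$ columns satisfies the *$(k,C)$-uncertainty principle* if $\|(Lx)_S\|_2^2\le\|x\|_2^2/C$ for all $x$ and all $|S|\le k$. We work with a weaker condition, which is invariant under scaling.

**Definition 3.1.** *Let $\mathcal F,Y\in\mathbb R^{m\times n}$ be nonzero. We call $Y$ a $(k,C)$-witness for $\mathcal F$ if*
$$\langle\mathcal F,Y\rangle\ge\sqrt{Cn}\;\|\mathcal F\|_F\,\|Y\|_{(k)}.$$

An isometry satisfying the $(k,C)$-uncertainty principle is its own witness.

**Theorem 3.2.** *Suppose that $\mathcal F$ has a $(k,C)$-witness with $C\ge4$.*

*(a) Every circuit for $\mathcal F$ has $T\nu\ge Cn\ln^2(k)/144$.*

*(b) Every $R$-stable factorization of $\mathcal F$ has at least $Cn\ln(k)/(24R)$ nonzero entries.*

*(c) Every rotation circuit for $\mathcal F$ has $t\ge\sqrt C\,n\ln(k)/34$ and $tD\ge Cn\ln^2(k)/576$.*

Parts (a) and (b) are tight up to constants, by Lemma A.1. For the proof, define $\Omega:\mathbb R^m\to\mathbb R^m$ by $\Omega(0)=0$ and
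$$\Omega(v)_i=v_i\,\ln_+\frac{\sqrt k\,|v_i|}{\|v\|_2}.$$
It has the following properties.

- For every real $\alpha$, $\Omega(\alpha v)=\alpha\,\Omega(v)$. Also $\Omega(\mathbf e_i)=\frac12\ln(k)\,\mathbf e_i$.
- The vector $\Omega(v)$ has at most $k$ nonzero entries, and $\|\Omega(v)\|_2\le\frac12\ln(k)\|v\|_2$.
- Since $\ln_+r\le r/e$, we have $\|\Omega(v)\|_1\le\sqrt k\,\|v\|_2/e$.

The next lemma bounds the failure of additivity independently of $k$.

**Lemma 3.3.** *Let $v_1,\dots,v_d\in\mathbb R^m$ and $\Delta=\sum_j\Omega(v_j)-\Omega\big(\sum_jv_j\big)$. If $\|Y\|_{(k)}\le1$, then*
$$\|Y^\top\Delta\|_2\le3\sqrt d\,\Big(\sum_j\|v_j\|_2^2\Big)^{1/2}.$$

*Proof.* Let $X$ be uniformly distributed on the list $v_1,\dots,v_d$. By homogeneity we may assume $\mathbb E\|X\|_2^2=1$. Put $z=\Delta/d=\mathbb E\,\Omega(X)-\Omega(\mathbb EX)$. We must show that $\|Y^\top z\|_2\le3$.

Let $s_i=(\mathbb EX_i^2)^{1/2}$, so that $\sum_is_i^2=1$, and discard the coordinates with $s_i=0$. We compare $\Omega$ with the diagonal matrix $\Lambda$ whose entries are $\ln_+(\sqrt k\,s_i)$. Let $\psi(r)=r|\ln r|$, which satisfies $\psi(r)\le\max(1,r^2)/e$. Since $|\ln_+r-\ln_+r'|\le|\ln(r/r')|$, every $v\ne0$ satisfies
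$$|\Omega(v)_i-(\Lambda v)_i|\le s_i\,\psi\Big(\frac{|v_i|}{s_i}\Big)+\frac{|v_i|}{\|v\|_2}\,\psi(\|v\|_2). \tag{3}$$
For $v=0$ the left side vanishes.

Take $v=X$ and average. The first term of (3) has expectation at most $2s_i/e$. The second terms form a vector of norm $\psi(\|X\|_2)$, whose expectation is at most $2/e$. Hence $\|\mathbb E\,\Omega(X)-\Lambda\mathbb EX\|_2\le4/e$.

Next take $v=\mathbb EX$. Here $|v_i|\le s_i$ and $\|v\|_2\le1$, so (3) gives $\|\Omega(\mathbb EX)-\Lambda\mathbb EX\|_2\le2/e$.

Therefore $\|z\|_2\le6/e$. The third property of $\Omega$ gives $\|z\|_1\le2\sqrt k/e$. By Fact 2.5, $\|Y^\top z\|_2\le8/e<3$. ∎

We now sum these errors over a circuit. We allow the input nodes to carry any number of arbitrary linear forms $a_g$, so that the lemma also applies to the final portion of a circuit.

**Lemma 3.4.** *If a circuit of size $T$ and noise $\mathcal N$ computes $\mathcal F$, and $\|Y\|_{(k)}\le1$, then*
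$$\langle\mathcal F,Y\rangle\le\sum_{g\text{ input}}\|a_g\|_2\|b_g\|_2+\frac{6\sqrt{T\mathcal N}}{\ln k}. \tag{4}$$

*Proof.* For a node $g$ that is not an output, let $d_g$ be its out-degree, and put
$$\Delta_g=\sum_{g\xrightarrow{\alpha}h}\Omega(\alpha b_h)-\Omega(b_g).$$
Use $\Omega(\alpha b_h)=\alpha\Omega(b_h)$ and group the wires by their endpoint $h$. The first identity in (2) gives
$$\sum_{g\text{ not output}}\Delta_ga_g^\top=\sum_{h\text{ not input}}\Omega(b_h)a_h^\top-\sum_{g\text{ not output}}\Omega(b_g)a_g^\top .$$
The right side is the sum of $\Omega(b_g)a_g^\top$ over the outputs, minus the same sum over the inputs. The outputs contribute $\frac12\ln(k)\,\mathcal F$. Thus
$$\tfrac12\ln(k)\,\mathcal F=\sum_{g\text{ input}}\Omega(b_g)a_g^\top+\sum_{g\text{ not output}}\Delta_ga_g^\top .$$

Take the inner product with $Y$, using $\langle va^\top,Y\rangle\le\|Y^\top v\|_2\|a\|_2$. In the first sum, $\Omega(b_g)$ is $k$-sparse, so $\|Y^\top\Omega(b_g)\|_2\le\frac12\ln(k)\|b_g\|_2$. By the second identity in (2), Lemma 3.3 applies to each $\Delta_g$. Hence the second sum contributes at most
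$$3\sum_g\sqrt{d_g}\,\Big(\sum_{g\xrightarrow{\alpha}h}\alpha^2\|a_g\|_2^2\|b_h\|_2^2\Big)^{1/2}\le3\sqrt{T\mathcal N},$$
by Cauchy–Schwarz. Divide by $\frac12\ln k$. ∎

*Proof (of Theorem 3.2).* Scale the witness so that $\|Y\|_{(k)}=1$. Whenever the sum over inputs in (4) is at most $\frac12\sqrt{Cn}\,\|\mathcal F\|_F$, we obtain
$$T\cdot\frac{\mathcal N}{\|\mathcal F\|_F^2}\ge\frac{Cn\ln^2k}{144}. \tag{5}$$

(a) At the $j$-th input, $a_g=\mathbf e_j$ and $b_g$ is the $j$-th column of $\mathcal F$. The sum over inputs is thus at most $\sqrt n\,\|\mathcal F\|_F$. Since $C\ge4$, (5) applies.

(b) Call a factor *narrow* if it has at most $M=Cn/(4R)$ nonzero entries. If there is no narrow factor, keep the whole circuit. Otherwise, let $A_l$ be the last narrow factor and keep only the factors after it. The new inputs are the nodes $h$ computed by $A_l$, and
$$\sum_h\|a_h\|_2\|b_h\|_2\le\sum_{g,h}|(A_l)_{hg}|\,\|a_g\|_2\|b_h\|_2\le\sqrt{MR}\,\|\mathcal F\|_F=\tfrac12\sqrt{Cn}\,\|\mathcal F\|_F .$$
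In both cases (5) applies to the part we kept.

Let $T$ be the total number of nonzero entries. The part we kept has at most $T/M$ factors, so its noise gain is at most $RT/M$. Hence $4R^2T^2/(Cn)\ge Cn\ln^2(k)/144$, which is the claim.

(c) Substitute Fact 2.4(ii) into (a). ∎

## 4 Cost of Uniform Approximations

In [FI], an uncertainty principle is used to prove (1). Here we go in the opposite direction and extract a witness from (1).

**Definition 4.1.** *A function $f$ is admissible if it is $1$-Lipschitz, $f(0)=0$, and $\Phi(y)=\mathbb Ef(\sqrt y\,Z)$ is concave and strictly increasing on $[0,\infty)$.*

Examples are $|t|$, $\max(t,0)$, $\min(|t|,r)$ for $r>0$, and $1-\cos t$. For the last one, $\Phi(y)=1-e^{-y/2}$. For every admissible $f$, the function $\Phi$ is subadditive and $\Phi(y)\le\sqrt y$.

**Theorem 4.2.** *For every admissible $f$ there is $c>0$ with the following property. Let $n^{-1/10}\le\varepsilon\le c$. Suppose that $\mathcal F\in\mathbb R^{m\times n}$ satisfies (1) for all unit vectors $x$, and that $\|\mathcal F\|_F^2\le2mn$.*

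*(a) Every circuit for $\mathcal F$ has $T\nu\ge cn\ln^2(n)/\varepsilon$.*

*(b) Every $R$-stable factorization of $\mathcal F$ has at least $cn\ln(n)/(R\varepsilon)$ nonzero entries.*

*(c) Every rotation circuit for $\mathcal F/\sqrt m$ has $t\ge cn\ln(n)/\sqrt\varepsilon$ and $tD\ge cn\ln^2(n)/\varepsilon$.*

We use the following positive constants, which depend only on $f$:
$$\gamma=\Phi(1)\le1,\qquad \beta=\gamma^2/256,\qquad K=2/\beta,\qquad \lambda=\Phi(K+1)-\Phi(K).$$
For the application to $\ell_1$, we allow weighted rows and a small set of forbidden rows.

**Lemma 4.3.** *Let $n^{-1/10}\le\varepsilon\le\beta$ and $k=\lceil n^{1/20}\rceil$. Let $p$ be a probability distribution on $[m]$ with all $p_i\le2/\sqrt n$. Let $v_1,\dots,v_m\in\mathbb R^n$ satisfy $\sum_ip_i\|v_i\|_2^2\le2n$ and*
$$\Big|\sum_ip_if(\langle v_i,x\rangle)-\gamma\Big|\le\varepsilon\quad\text{for all unit }x. \tag{6}$$
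*Let $L$ have rows $\sqrt{p_i}\,v_i$, and let $B\subseteq[m]$ have $p(B)\le\beta$. Then there are a set $I\subseteq[m]\setminus B$ and an orthogonal projection $P$ such that $Y=L_{I:}P$ satisfies*
$$\|Y\|_F^2\ge\beta n,\qquad \|Y\|_{(k)}^2\le14\varepsilon/\lambda .$$

Note that $\langle L_{I:},Y\rangle=\|Y\|_F^2$ and $\|L\|_F^2\le2n$. So $Y$ is a $(k,C)$-witness for $L_{I:}$ with
$$C=\beta^2\lambda/(28\varepsilon). \tag{7}$$
After padding with zero rows, it is also a $(k,C)$-witness for $L$.

### 4.1 Construction

Put $y_i=\|v_i\|_2^2/n$ and $I=\{i\notin B:y_i\le K\}$. By Markov's inequality, the rows outside $I$ have total weight at most $2\beta$.

We choose an orthonormal basis greedily. For $j=1,\dots,n$, pick a unit vector $x_j$ orthogonal to $x_1,\dots,x_{j-1}$, and a set $S_j\subseteq I$ with $|S_j|\le k$, that together maximize
$$\mu_j=\|(Lx_j)_{S_j}\|_2^2 .$$
Then $\mu_1\ge\dots\ge\mu_n$. Let $j_0=\lceil n/2\rceil$, and let $P$ project onto the span of $x_{j_0},\dots,x_n$. This span has dimension at least $n/2$. By the greedy choice,
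$$\|Y\|_{(k)}^2=\mu_{j_0}\le\frac2n\sum_j\mu_j. \tag{8}$$

### 4.2 Analysis

**Averaging over subspaces.** We first turn (6) into a statement about variances.

**Claim 4.4.** *Let $V$ be a subspace of dimension $r$, with orthogonal projection $P_V$, and put $s_i=\|P_Vv_i\|_2^2/r$. Then*
$$\Big|\sum_ip_i\Phi(s_i)-\gamma\Big|\le\varepsilon+\Big(\frac2r\sum_ip_is_i\Big)^{1/2}.$$

*Proof.* Let $x$ be uniform on the unit sphere of $V$. Let $\rho\ge0$ be independent of $x$, with $r\rho^2\sim\chi_r^2$. Then $\langle v_i,\rho x\rangle\sim N(0,s_i)$ and $\mathbb E\langle v_i,x\rangle^2=s_i$. Also $\mathbb E|\rho-1|\le\mathbb E|\rho^2-1|\le\sqrt{2/r}$. Since $f$ is $1$-Lipschitz,
$$|\Phi(s_i)-\mathbb Ef(\langle v_i,x\rangle)|\le\sqrt{2s_i/r}.$$
Average over $i$, and apply (6) and Cauchy–Schwarz. ∎

**Bounding the heavy entries.** The next claim is where the factor $\varepsilon$ arises.

**Claim 4.5.** $\sum_j\mu_j\le7\varepsilon n/\lambda$.

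*Proof.* Let $r=\lceil\varepsilon^{-2}\rceil\le n$, and let $J$ be a uniformly random $r$-element subset of $[n]$. For $V=\operatorname{span}\{x_j:j\in J\}$, write
$$s_i=\frac1r\sum_{j\in J}\langle v_i,x_j\rangle^2=s_i'+s_i'',$$
where $s_i''$ collects the terms with $i\in S_j$. Then $\mathbb Es_i=y_i$. Put $\tau_i=\mathbb Es_i''$. We have $\tau_i=0$ for $i\notin I$, and
$$\sum_ip_i\tau_i=\frac1n\sum_j\mu_j .$$

Apply Claim 4.4 to $V$ and to $\mathbb R^n$. Since $\sum_ip_iy_i\le2$,
$$\mathbb E\sum_ip_i\Phi(s_i)\ge\gamma-3\varepsilon,\qquad \sum_ip_i\Phi(y_i)\le\gamma+3\varepsilon. \tag{9}$$

We bound the first quantity from above, using $\Phi(s_i)\le\Phi(s_i')+\sqrt{s_i''}$. By concavity, every chord of $\Phi$ within $[0,K]$ has slope at least $\lambda$. Together with Jensen's inequality, this gives for every $i$
$$\mathbb E\,\Phi(s_i')\le\Phi(y_i-\tau_i)\le\Phi(y_i)-\lambda\tau_i. \tag{10}$$

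The rows with $s_i''\ne0$ lie in $\bigcup_{j\in J}S_j$, which has weight at most $2rk/\sqrt n$. By Cauchy–Schwarz,
$$\mathbb E\sum_ip_i\sqrt{s_i''}\le\big(4rk/\sqrt n\big)^{1/2}\le\varepsilon. \tag{11}$$
For the last step, $n^{-1/10}\le\varepsilon\le1/256$ gives $n^{1/20}\ge16$, and therefore
$$4rk/\sqrt n\le16\varepsilon^{-2}n^{-9/20}\le\varepsilon^{-2}n^{-2/5}\le\varepsilon^2 .$$

Combining (9), (10) and (11) gives $\lambda\sum_ip_i\tau_i\le7\varepsilon$. ∎

**Bounding the remaining mass.** It remains to check that we did not discard too much.

**Claim 4.6.** $\|Y\|_F^2\ge\gamma^2n/8$.

*Proof.* Apply Claim 4.4 to the range of $P$, which has dimension $r\ge n/2$. Here $s_i\le2y_i$, so $\sum_ip_is_i\le4$. The error term is at most $\varepsilon+4/\sqrt n\le5\varepsilon\le\gamma/4$. Hence
$$\frac{3\gamma}4\le\sum_ip_i\sqrt{s_i}\le\Big(\sum_{i\in I}p_is_i\Big)^{1/2}+\sqrt{8\beta}.$$
Since $\sqrt{8\beta}\le\gamma/4$, we get $\sum_{i\in I}p_is_i\ge\gamma^2/4$. Finally, $\|Y\|_F^2=r\sum_{i\in I}p_is_i$. ∎

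Lemma 4.3 follows from (8) and Claims 4.5 and 4.6.

*Proof (of Theorem 4.2).* Take $c\le\beta$. A unit vector in the kernel of $\mathcal F$ would violate (1), so $m\ge n$. Apply Lemma 4.3 to the rows of $\mathcal F$, with $p_i=1/m$ and $B=\emptyset$. It gives a $(k,C)$-witness for $L=\mathcal F/\sqrt m$, and hence for $\mathcal F$, with $C$ as in (7) and $\ln k\ge\frac1{20}\ln n$. If $c$ is small enough, then $C\ge4$, and Theorem 3.2 gives all three parts. ∎

## 5 Applications

We treat two of the applications in [FI], and then dimension reduction.

### 5.1 $\ell_2$ to $\ell_1$ Embedding

The rows of an embedding into $\ell_1$ may have very different lengths. It is then natural to measure the error in the target norm. Define the *$\ell_1$ noise gain*
$$\nu_1=\Big(\sum_i\sigma_i\Big/\sum_i\|\mathcal F_{i:}\|_2\Big)^2 .$$

**Corollary 5.1.** *There is an absolute constant $c>0$ with the following property. Let $n^{-1/10}\le\varepsilon\le c$, and let $\mathcal F\in\mathbb R^{m\times n}$ satisfy $\|x\|_2\le\|\mathcal Fx\|_1\le(1+\varepsilon)\|x\|_2$ for all $x$. Then every circuit for $\mathcal F$ has*
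$$T\nu_1\ge cn\ln^2(n)/\varepsilon .$$

*Proof.* Take $f(t)=|t|$, so that $\gamma=\sqrt{2/\pi}$. Discard the zero rows, which does not increase $\nu_1$. Put
$$W=\sum_i\|\mathcal F_{i:}\|_2,\qquad p_i=\|\mathcal F_{i:}\|_2/W,\qquad v_i=\gamma\,\mathcal F_{i:}/p_i .$$

For a standard Gaussian vector $x$, we have $\mathbb E\|\mathcal Fx\|_1=\gamma W$ and $\gamma\sqrt n\le\mathbb E\|x\|_2\le\sqrt n$. Hence $\gamma\sqrt n\le\gamma W\le(1+\varepsilon)\sqrt n$. Every row of $\mathcal F$ has norm at most $1+\varepsilon$, so $p_i\le2/\sqrt n$. Also $\|v_i\|_2^2=\gamma^2W^2\le2n$. Finally, $\sum_ip_i|\langle v_i,x\rangle|=\gamma\|\mathcal Fx\|_1$, which gives (6).

Let $B$ be the set of rows with $\sigma_i/\|\mathcal F_{i:}\|_2>\sqrt{\nu_1}/\beta$. This ratio has mean $\sqrt{\nu_1}$ under $p$, so $p(B)\le\beta$. Lemma 4.3 gives a set $I$ disjoint from $B$ and a witness for $L_{I:}$, with $\|L_{I:}\|_F^2\ge\|Y\|_F^2\ge\beta n$.

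No output of the circuit is also an input. Otherwise two columns $j,l$ would have disjoint supports, and $\|\mathcal F(\mathbf e_j+\mathbf e_l)\|_1\ge2$ would violate the hypothesis. We therefore obtain a circuit for $L_{I:}$ by keeping the outputs $i\in I$ and multiplying the coefficients entering output $i$ by $\gamma/\sqrt{p_i}$. Its noise is
$$\sum_{i\in I}\frac{\gamma^2\sigma_i^2}{p_i}=\gamma^2W^2\sum_{i\in I}p_i\frac{\sigma_i^2}{\|\mathcal F_{i:}\|_2^2}\le\frac{2n\nu_1}{\beta^2}.$$
Its noise gain is thus at most $2\nu_1/\beta^3$. Apply Theorem 3.2(a) with $C$ as in (7). ∎

### 5.2 Kernel Approximation

A frequency matrix $\mathcal F$ defines the Fourier features $\varphi(x)=m^{-1/2}(\cos\mathcal Fx,\sin\mathcal Fx)\in\mathbb R^{2m}$.

**Corollary 5.2.** *Let $n^{-1/10}\le\varepsilon\le c$ for a small absolute constant $c$, and let $\|\mathcal F\|_F^2\le2mn$. Suppose that*
$$\big|\langle\varphi(x),\varphi(x')\rangle-e^{-\|x-x'\|_2^2/2}\big|\le\varepsilon$$
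*for all $x,x'$ in the unit ball. Then the conclusions of Theorem 4.2 hold for $\mathcal F$.*

*Proof.* Taking $x'=0$ gives (1) for $f(t)=1-\cos t$. ∎

### 5.3 Dimension Reduction

A matrix $A\in\mathbb R^{n\times N}$ satisfies *$(k,\frac12)$-RIP* if $\big|\|Ax\|_2^2-1\big|\le\frac12$ for every $k$-sparse unit vector $x$.

**Corollary 5.3.** *Let $N\ge12n$ and $k\ge2$, and suppose that $A\in\mathbb R^{n\times N}$ satisfies $(k,\frac12)$-RIP. Every circuit for $A$ has $T\nu\ge N\ln^2(k)/432$. Every $R$-stable factorization of $A$ has at least $N\ln(k)/(72R)$ nonzero entries.*

*Proof.* We have $\|A\|_F^2\ge N/2$ and $\|A^\top\|_{(k)}^2\le3/2$. So $A^\top$ is its own $(k,C)$-witness with $C=N/(3n)\ge4$. Apply Fact 2.4(iii) and Theorem 3.2. ∎

**Corollary 5.4.** *Let $N\ge12n$, and let $A\in\mathbb R^{n\times N}$ be a random matrix with $\mathbb P\big[\,|\|Ax\|_2^2-1|>\frac14\big]\le\delta$ for each unit vector $x$. Suppose that*
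$$k=\Big\lfloor\frac{\ln(1/\delta)}{2\ln(9N)}\Big\rfloor\ge2 .$$
*Then the conclusions of Corollary 5.3 hold for $A$ with probability at least $1-\sqrt\delta$.*

*Proof.* We use the net argument of [BDDW08]. For each support of size $k$, take a $\frac14$-net of the unit sphere with at most $9^k$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. Hence $A$ satisfies $(k,\frac12)$-RIP except with probability $(9N)^k\delta\le\sqrt\delta$. ∎

Suppose that $k$, or $\ln(1/\delta)$, equals $N^a$ for a fixed $a\in(0,1)$. Then both corollaries give $\Omega(N\log N)$ operations for $R=O(1)$ or $\nu=O(\log N)$. Subsampled Hadamard matrices attain this bound [RV08], with random column signs in the second case [KW11]. Up to scaling, their transposes are products of $O(\log N)$ sparse isometries.

## References

- [AC09] N. Ailon and B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.*, 39(1), 2009.
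- [Ail13] N. Ailon. A lower bound for Fourier transform computation in a linear model over 2×2 unitary gates using matrix entropy. *Chicago J. Theoret. Comput. Sci.*, 2013.
- [Ail16] N. Ailon. An Ω((n log n)/R) lower bound for Fourier transform computation in the R-well conditioned model. *ACM Trans. Comput. Theory*, 8(1), 2016.
- [BDDW08] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 28, 2008.
- [CN22] Y. Cherapanamjeri and J. Nelson. Uniform approximations for randomized Hadamard transforms with applications. *STOC*, 2022.
- [DMS24] S. Dirksen, S. Mendelson, and A. Stollenwerk. Fast metric embedding into the Hamming cube. *SIAM J. Comput.*, 53(2), 2024.
- [FI] Y. Feng and P. Indyk. Fast and compact random mappings with uniform guarantees and applications.
- [FLM77] T. Figiel, J. Lindenstrauss, and V. Milman. The dimension of almost spherical sections of convex bodies. *Acta Math.*, 139, 1977.
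- [Gor85] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 50, 1985.
- [KP79] N. Kalton and N. Peck. Twisted sums of sequence spaces and the three space problem. *Trans. Amer. Math. Soc.*, 255, 1979.
- [KW11] F. Krahmer and R. Ward. New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property. *SIAM J. Math. Anal.*, 43(3), 2011.
- [Mil75] W. Miller. Computational complexity and numerical stability. *SIAM J. Comput.*, 4(2), 1975.
- [Mor73] J. Morgenstern. Note on a lower bound on the linear complexity of the fast Fourier transform. *J. ACM*, 20(2), 1973.
- [MR76] C. Mullis and R. Roberts. Synthesis of minimum roundoff noise fixed point digital filters. *IEEE Trans. Circuits Syst.*, 23(9), 1976.
- [NN13] J. Nelson and H. Nguyễn. Sparsity lower bounds for dimensionality reducing maps. *STOC*, 2013.
- [RV08] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 61(8), 2008.
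- [SFC26] A lower bound for small Fourier components in orthogonal computation. arXiv:2612.26900, 2026.
- [WB05] P. Wocjan and T. Beth. New construction of mutually unbiased bases in square dimensions. *Quantum Inf. Comput.*, 5(2), 2005.

## A Matching upper bounds

The first construction places Hadamard matrices on families of parallel lines, as in [WB05].

**Lemma A.1.** *Let $n=kq$, where $k\ge2$ and $q$ are powers of two. Let $C$ be a positive integer, and suppose that $q\ge\max(k,2C)$. There is a product of $1+\log_2k$ isometries, with $O(Cn\log k)$ nonzero entries in total, that satisfies the $(k,C)$-uncertainty principle.*

*Proof.* Identify $[n]$ with $X\times\mathbb F_q$, where $X\subseteq\mathbb F_q$ and $|X|=k$. For each slope $s\in\mathbb F_q$, the lines $\{(x,sx+z):x\in X\}$ with $z\in\mathbb F_q$ partition $[n]$. Let $U_s$ apply a normalized Hadamard matrix to each line. Stack $U_s/\sqrt{2C}$ for $2C$ distinct slopes, and call the result $L$. It consists of one copying step followed by $\log_2k$ butterfly layers, all isometric.

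Rows of the same $U_s$ are orthogonal. Lines of different slopes share at most one point, so rows of different $U_s$ have inner product at most $1/k$ in absolute value. By Gershgorin's theorem, $\|L\|_{(k)}^2\le2/(2C)=1/C$. ∎

Next we check that the mapping of Feng and Indyk belongs to our model.

**Lemma A.2.** *Fix $\varepsilon$ and let $n\to\infty$. With probability $1-o(1)$, the mapping of Theorem 1.1 satisfies $mn/2\le\|\mathcal F\|_F^2\le2mn$ and has a $4$-stable factorization with $O(\log n)$ factors and $O(n\log(n)/\varepsilon)$ nonzero entries.*

*Proof.* The construction in [FI, Section 4.1] has the form $\mathcal F=GU$. The matrix $U$ is a product of $O(\log n)$ isometries: zero paddings, butterfly layers, and steps that copy each coordinate $d$ times with weight $d^{-1/2}$. The matrix $G$ is block diagonal, with independent Gaussian blocks of $w=\Theta(\varepsilon(\log\log n)^4)$ rows each. We normalize it as in the analysis of [FI], so that $\mathbb E\|Gz\|_2^2=m\|z\|_2^2$. The first Hadamard transform has $O(n\log(n)/\varepsilon)$ nonzero entries, and the other factors have $o(n\log n)$.

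Condition on $U$. As in Fact 2.4(i), the contribution of any one factor to $\mathcal N$ has the form $\sum_j\|Gz_j\|_2^2$, for fixed vectors $z_j$ with $\sum_j\|z_j\|_2^2=n$. This includes the factor $G$ itself, and $\|\mathcal F\|_F^2$ has the same form.

Such a sum is distributed as $mn$ times a convex combination of independent copies of $\chi_w^2/w$. By Jensen's inequality, it obeys the Chernoff bound for $\chi_w^2/w$. So it lies in $[mn/2,2mn]$ except with probability $2e^{-\Omega(w)}$. A union bound over the $O(\log n)$ factors finishes the proof. ∎

It follows that this mapping has $\nu=O(\log n)$. For $f(t)=|t|$ and small $\varepsilon$, averaging (1) over the unit sphere gives $\sum_i\|\mathcal F_{i:}\|_2=\Omega(m\sqrt n)$. Also $\sum_i\sigma_i\le\sqrt{m\mathcal N}$, so $\nu_1=O(\log n)$. Hence Theorem 4.2(a), Theorem 4.2(b) with $R=4$, and Corollary 5.1 are tight for every small $\varepsilon$ and all sufficiently large $n$, up to constants independent of $\varepsilon$.
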